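# A Short Proof of the Reachability Theorem for the State Transition Matrix of an LTV System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Liu, Zhang, and Tsiotras describing the state transition matrices that a linear time-varying (LTV) system can attain by linear state feedback. Their theorem assumes that the horizon splits into five subintervals, on each of which the controllability Gramian has the same rank as on the whole horizon. Its proof uses Riccati differential equations and Ballantine's factorization theorem. Our proof replaces both by elementary linear algebra and needs only three such subintervals. In every state dimension $n\ge2$, an example shows that two do not suffice in general. We also recover their description of the state covariances of the noise-free system reachable from a positive definite initial covariance, which needs no subinterval assumption.

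## I. Introduction

We study the linear time-varying (LTV) system

$$\dot x(t)=A(t)x(t)+B(t)u(t),\qquad 0\le t\le T,\tag{1}$$

with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. A feedback $u=K(t)x$ sends $x(0)$ to $\Phi(t,0)x(0)$, where

$$\dot\Phi(t,0)=\big[A(t)+B(t)K(t)\big]\Phi(t,0),\qquad \Phi(0,0)=I_n.\tag{2}$$

The matrix $\Phi(t,0)$ is never singular, so it stays in the group $\mathrm{GL}^+(n,\mathbb R)$ of matrices with positive determinant. Which elements of this group can occur at time $T$?

For a constant controllable pair $(A,B)$, Brockett [1] proposed treating $K\Phi$ as a new input and concatenating minimum-energy arcs of the resulting linear system. The difficulty is to keep these arcs invertible. Abdelgalil and Georgiou [2] repaired a gap at this point and proved that all of $\mathrm{GL}^+(n,\mathbb R)$ is reachable in any prescribed time. They rely on Ballantine's theorem [3] that a real matrix with positive determinant is a product of five symmetric positive definite matrices. A construction of such factorizations by optimal transport appears in [4].

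Liu, Zhang, and Tsiotras [5] determined the reachable set for pairs that may be time-varying and uncontrollable, under a Gramian rank assumption on five subintervals. Their proof combines Ballantine's theorem with an existence criterion for a Riccati differential equation (RDE) from [6] and a formula for the associated transition matrix. They also determined the reachable state covariances, and asked whether the rank assumption can be relaxed or removed.

Our observation is that the difficulty disappears if the factors need not be symmetric. Call a real square matrix $P$ *accretive* if $z^\top Pz>0$ for all $z\ne0$. Accretive factors suffice to keep the arcs invertible. Symmetric positive definite factors produce a rotation only indirectly, whereas a rotation through an acute angle is itself accretive. A matrix with positive determinant can therefore be split into three accretive factors by nearly halving the rotation in its polar decomposition.

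Several ingredients have precedents. Our invertibility criterion (Lemma 2) is a linear, time-varying counterpart of Raginsky's theorem on monotone maps [7, Theorem 1]. It is also present, in Riccati form, in [5, Lemma 3 and Proposition 3], although the main proofs there do not use it. Products of accretive matrices were studied by Ballantine and Johnson [8], and we claim no priority for the existence of a three-factor decomposition. Reducing a factorization problem to plane rotations is done in [4], and absorbing unequal Gramians by congruences is the idea of [5, Corollary 3]. We prove directly everything that we use, apart from textbook facts.

This note makes three contributions. First, it gives an elementary proof of [5, Theorems 1 and 2] that assumes only three subintervals. Second, it shows that three cannot be lowered to two when $n\ge2$. Thus the assumption of [5] can be relaxed but not removed. Third, it derives the covariance result [5, Theorem 3] from the same lemmas, without an RDE.

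Sections II and III state the problems and the results. Section IV reduces feedback design to the construction of invertible paths. Sections V and VI treat the state transition matrix, and Section VII treats the covariance. Section VIII works out an example, and Section IX concludes.

## II. Problem Formulation

Throughout, $A$ is integrable and $B$ is square-integrable on $[0,T]$. This covers continuous and piecewise continuous coefficients. Solutions of differential equations are absolutely continuous and satisfy the equations almost everywhere.

A gain $K$ is *admissible* if it is measurable and $BK$ is integrable. A matrix $\Phi_{\rm f}$ is *reachable* if $\Phi(T,0)=\Phi_{\rm f}$ for some admissible gain. System (2) is *controllable* on $[0,T]$ if every element of $\mathrm{GL}^+(n,\mathbb R)$ is reachable.

**Problem 1.** Give conditions under which (2) is controllable, and describe the reachable matrices when it is not.

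If $x(0)$ has covariance $\Sigma_0\succ0$, then $x(T)$ has covariance $\Phi(T,0)\Sigma_0\Phi(T,0)^\top$. A matrix of this form is said to be *reachable from* $\Sigma_0$.

**Problem 2.** Describe the covariances reachable from a given $\Sigma_0\succ0$.

The gains constructed in the proofs are $B(t)^\top$ times a piecewise continuous matrix. Hence, when $B$ is piecewise continuous, the results also hold with only piecewise continuous gains allowed.

## III. Main Results

Write $\Phi_A$ for the state transition matrix of $A$. The controllability and reachability Gramians on $[s,t]$ are

$$H(t,s)\triangleq\int_s^t\Phi_A(s,\tau)B(\tau)B(\tau)^\top\Phi_A(s,\tau)^\top\,\mathrm d\tau,\qquad G(t,s)\triangleq\Phi_A(t,s)H(t,s)\Phi_A(t,s)^\top .$$

Let $r=\operatorname{rank}H(T,0)$, and fix any orthogonal $U$ such that

$$H(T,0)=U\begin{bmatrix}\bar H&0\\0&0\end{bmatrix}U^\top,\qquad \bar H\in\mathbb R^{r\times r},\quad\bar H\succ0.\tag{3}$$

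If $r=0$, then $B=0$ almost everywhere and all the results are trivial, so we take $r\ge1$. If $r=n$, blocks of size $n-r$ are absent.

**Assumption 1.** There is a partition $0=t_0<t_1<t_2<t_3=T$ with $\operatorname{rank}H(t_i,t_{i-1})=r$ for $i=1,2,3$.

The hypothesis of [5] is the same condition with five subintervals. It implies Assumption 1, as noted after (5) below. Both conditions hold for every constant pair $(A,B)$.

**Theorem 1.** *Suppose that Assumption 1 holds and $H(T,0)\succ0$. Then (2) is controllable on $[0,T]$.*

**Theorem 2.** *Suppose that Assumption 1 holds. Then the reachable state transition matrices are exactly*

$$\Phi_A(T,0)\,U\begin{bmatrix}X_{\rm f}&Y_{\rm f}\\0&I_{n-r}\end{bmatrix}U^\top,\qquad X_{\rm f}\in\mathrm{GL}^+(r,\mathbb R),\quad Y_{\rm f}\in\mathbb R^{r\times(n-r)}.\tag{4}$$

**Proposition 1.** *For every $n\ge2$, there is a pair $(A(t),B(t))$ on $[0,4]$ with $H(2,0)\succ0$ and $H(4,2)\succ0$ for which (2) is not controllable. Thus Theorems 1 and 2 fail with two subintervals in place of three.*

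The covariance theorem does not need Assumption 1.

**Theorem 3.** *Let $\Sigma_0\succ0$, and let $P_G$ be the orthogonal projection onto $\ker G(T,0)$. A matrix $\Sigma_{\rm f}$ is reachable from $\Sigma_0$ if and only if $\Sigma_{\rm f}\succ0$ and*

$$P_G\Sigma_{\rm f}P_G=P_G\Phi_A(T,0)\Sigma_0\Phi_A(T,0)^\top P_G .$$

## IV. Feedback Gains and Invertible Paths

We first remove the drift and the uncontrolled directions. Let $\Psi(t)\triangleq\Phi_A(t,0)U$. By (3), the last $n-r$ diagonal entries of

$$U^\top H(T,0)U=\int_0^T(\Psi^{-1}B)(\Psi^{-1}B)^\top\,\mathrm d\tau$$

are zero. Hence the last $n-r$ rows of $\Psi^{-1}B$ vanish almost everywhere. Let $\bar B$ consist of its first $r$ rows, and put $W(t,s)\triangleq\int_s^t\bar B\bar B^\top\mathrm d\tau$. Then

$$B=\Psi\begin{bmatrix}\bar B\\0\end{bmatrix}\ \text{ a.e.},\qquad H(t,s)=\Psi(s)\begin{bmatrix}W(t,s)&0\\0&0\end{bmatrix}\Psi(s)^\top .\tag{5}$$

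In particular, $W(T,0)=\bar H$, and $\operatorname{rank}H(t,s)=r$ if and only if $W(t,s)\succ0$. The latter property passes to larger intervals. Merging three adjacent subintervals therefore turns the hypothesis of [5] into Assumption 1.

Call an absolutely continuous $r\times r$ matrix function $X$ a *feasible path* if it is invertible at every time and $\dot X=\bar BV$ for some measurable $V$. Feasible paths can be concatenated. Let $\mathcal X$ be the set of endpoints $X(T)$ of feasible paths on $[0,T]$ with $X(0)=I_r$. Continuity of the determinant gives $\mathcal X\subseteq\mathrm{GL}^+(r,\mathbb R)$.

**Lemma 1.** *The reachable state transition matrices are exactly*

$$\Psi(T)\begin{bmatrix}X_{\rm f}&Y_{\rm f}\\0&I_{n-r}\end{bmatrix}U^\top,\qquad X_{\rm f}\in\mathcal X,\quad Y_{\rm f}\in\mathbb R^{r\times(n-r)}.$$

*Proof.* Substitute $\Phi(t,0)=\Psi(t)Z(t)U^\top$. By (5), system (2) becomes

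$$\dot Z=\begin{bmatrix}\bar B\\0\end{bmatrix}K\Psi Z,\qquad Z(0)=I_n.\tag{6}$$

For any admissible gain, the last $n-r$ rows of $Z$ are constant, so

$$Z=\begin{bmatrix}X&Y\\0&I_{n-r}\end{bmatrix}.\tag{7}$$

Here $\det X=\det Z\ne0$, and $\dot X=\bar BV$, where $V$ consists of the first $r$ columns of $K\Psi Z$. Thus $X(T)\in\mathcal X$.

Conversely, let $X$ be a feasible path from $I_r$ to $X_{\rm f}$ with input $V$, and let $Y_{\rm f}$ be arbitrary. Set $Y(t)=W(t,0)\bar H^{-1}Y_{\rm f}$, so that $Y(0)=0$ and $Y(T)=Y_{\rm f}$. The matrix $Z$ defined by (7) is invertible at every time, and it solves (6) with

$$K=\begin{bmatrix}V&\bar B^\top\bar H^{-1}Y_{\rm f}\end{bmatrix}(\Psi Z)^{-1}.\tag{8}$$

This gain is admissible because $BK=\Psi\dot Z(\Psi Z)^{-1}$ is integrable. ∎

The next lemma says that a minimum-energy arc is feasible if its endpoints make an acute angle in the metric of the inverse Gramian.

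**Lemma 2.** *Let $0\le s<t\le T$ and $W\triangleq W(t,s)\succ0$. If $X_-,X_+\in\mathbb R^{r\times r}$ and $X_-^\top W^{-1}X_+$ is accretive, then*

$$X(\tau)=X_-+W(\tau,s)\,W^{-1}(X_+-X_-),\qquad s\le\tau\le t,\tag{9}$$

*is a feasible path from $X_-$ to $X_+$.*

*Proof.* The endpoints are correct, and $\dot X=\bar BV$ with $V=\bar B^\top W^{-1}(X_+-X_-)$. It remains to check invertibility.

Suppose $X(\tau)z=0$. Put $E=W(\tau,s)$ and $p=W^{-1}(X_+-X_-)z$. Then $X_-z=-Ep$ and $X_+z=(W-E)p$. Since $0\preceq E\preceq W$, the symmetric matrix $F=W^{-1/2}EW^{-1/2}$ has its eigenvalues in $[0,1]$, so $F-F^2\succeq0$. Therefore

$$z^\top X_-^\top W^{-1}X_+z=-p^\top(E-EW^{-1}E)\,p=-p^\top W^{1/2}(F-F^2)W^{1/2}p\le0 .$$

Accretivity forces $z=0$. ∎

## V. Controllability of the State Transition Matrix

The following elementary lemma takes the place of Ballantine's theorem.

**Lemma 3.** *Every $M\in\mathrm{GL}^+(r,\mathbb R)$ can be written as $M=R^2P$, where $R$ and $P$ are accretive and $R$ is orthogonal.*

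*Proof.* Take the polar decomposition $M=OS$, with $S\succ0$, $O$ orthogonal, and $\det O=1$. In a suitable orthonormal basis, $O$ is a direct sum of plane rotations through angles $\theta_j\in[-\pi,\pi]$ and possibly a $1\times1$ block equal to $1$. (The eigenvalues $-1$ pair up because $\det O=1$.) Let $O_\alpha$ be the orthogonal matrix obtained by multiplying every angle by $\alpha$.

For $0<\alpha<\frac12$ we have $\cos(\alpha\theta_j)>0$, so $R=O_\alpha$ is accretive. Moreover, $P=R^{-2}M=O_{1-2\alpha}S$ tends to $S\succ0$ as $\alpha\uparrow\frac12$. Hence $P$ is also accretive when $\alpha$ is close enough to $\frac12$. ∎

**Proposition 2.** *Under Assumption 1, $\mathcal X=\mathrm{GL}^+(r,\mathbb R)$.*

*Proof.* Let $X_{\rm f}\in\mathrm{GL}^+(r,\mathbb R)$ and $W_i\triangleq W(t_i,t_{i-1})\succ0$. By Lemma 3, write

$$W_1^{-1}W_2W_3^{-1}X_{\rm f}=R^2P.\tag{10}$$

Choose the waypoints

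$$X_0=I_r,\qquad X_1=W_1R,\qquad X_2=W_2W_1^{-1}R^2,\qquad X_3=X_{\rm f}.\tag{11}$$

Since each $W_i$ is symmetric and $R^\top=R^{-1}$,

$$\begin{aligned}
X_0^\top W_1^{-1}X_1&=R,\\
X_1^\top W_2^{-1}X_2&=R^{-1}W_1W_1^{-1}R^2=R,\\
X_2^\top W_3^{-1}X_3&=R^{-2}W_1^{-1}W_2W_3^{-1}X_{\rm f}=P.
\end{aligned}$$

All three matrices are accretive. Lemma 2 joins $X_{i-1}$ to $X_i$ by a feasible path on $[t_{i-1},t_i]$, and concatenation gives $X_{\rm f}\in\mathcal X$. ∎

*Proof of Theorem 1.* Here $r=n$. By Lemma 1 and Proposition 2, the reachable set is $\Phi_A(T,0)\,U\,\mathrm{GL}^+(n,\mathbb R)\,U^\top$. This equals $\mathrm{GL}^+(n,\mathbb R)$ because $\det\Phi_A(T,0)>0$. ∎

## VI. Reachability of the State Transition Matrix

The uncontrollable case needs no further work.

*Proof of Theorem 2.* Substituting $\mathcal X=\mathrm{GL}^+(r,\mathbb R)$ from Proposition 2 into Lemma 1 gives (4). ∎

**Remark 1.** The proof yields an explicit gain for a target of the form (4). First, compute $W_1,W_2,W_3$ and the left side $M$ of (10). Second, form $R=O_\alpha$ as in Lemma 3. Third, join the waypoints (11) by the arcs (9). Finally, apply (8).

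One may always take $\alpha=\frac12-\frac1{8\kappa}$, where $\kappa=\lambda_{\max}(S)/\lambda_{\min}(S)$. Indeed, $\|O_{1-2\alpha}-I_r\|\le\pi/(4\kappa)$, so $\|P-S\|\le\frac\pi4\lambda_{\min}(S)$ and $P$ is accretive.

We next show that the third subinterval cannot be dispensed with.

*Proof of Proposition 1.* Let $A=0$ and

$$B(t)=\begin{cases}\operatorname{diag}(I_{n-1},0),&t\in[0,1)\cup[3,4],\\ \operatorname{diag}(0,\dots,0,1),&t\in[1,3).\end{cases}$$

Then $H(2,0)=H(4,2)=I_n$. Suppose that some gain reaches $\Phi_{\rm f}=\operatorname{diag}(I_{n-2},-I_2)\in\mathrm{GL}^+(n,\mathbb R)$.

The last row of $\Phi(t,0)$ is constant on $[0,1]$ and on $[3,4]$. It therefore equals $(0,\dots,0,1)$ at $t=1$ and $(0,\dots,0,-1)$ at $t=3$. The other rows are constant on $[1,3]$. Expanding along the last row gives $\det\Phi(3,0)=-\det\Phi(1,0)$, which is impossible because both determinants are positive. ∎

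The same argument applies if $B$ is made smooth by a smooth scalar factor that vanishes to infinite order at $t=1,3$ and is positive elsewhere.

## VII. Reachability of the State Covariance Matrix

For covariances, a single arc suffices. The algebra below, a Schur complement followed by the optimal transport map between two Gaussians, follows [5, Section VII]; see also [2, Proposition 5]. Lemmas 1 and 2 replace the Riccati theory used in [5].

*Proof of Theorem 3.* Reachable covariances are positive definite, so let $\Sigma_{\rm f}\succ0$. Define

$$\hat\Sigma_0=U^\top\Sigma_0U,\qquad \hat\Sigma_1=\Psi(T)^{-1}\Sigma_{\rm f}\Psi(T)^{-\top}.$$

We have

$$G(T,0)=\Psi(T)\operatorname{diag}(\bar H,0)\Psi(T)^\top,\qquad \Sigma_{\rm f}-\Phi_A(T,0)\Sigma_0\Phi_A(T,0)^\top=\Psi(T)(\hat\Sigma_1-\hat\Sigma_0)\Psi(T)^\top .$$

Thus $\ker G(T,0)$ is spanned by the last $n-r$ columns of $\Psi(T)^{-\top}$. The condition of the theorem then says that $\hat\Sigma_0$ and $\hat\Sigma_1$ have the same lower right block of size $n-r$.

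By Lemma 1, $\Sigma_{\rm f}$ is reachable if and only if

$$\hat\Sigma_1=Z_{\rm f}\hat\Sigma_0Z_{\rm f}^\top,\qquad Z_{\rm f}=\begin{bmatrix}X_{\rm f}&Y_{\rm f}\\0&I_{n-r}\end{bmatrix},\tag{12}$$

for some $X_{\rm f}\in\mathcal X$ and some $Y_{\rm f}$. Such a congruence preserves the lower right block, which proves necessity.

Conversely, suppose that the lower right blocks both equal $D$. Block elimination gives

$$\hat\Sigma_j=L_j\begin{bmatrix}S_j&0\\0&D\end{bmatrix}L_j^\top,\qquad L_j=\begin{bmatrix}I_r&C_j\\0&I_{n-r}\end{bmatrix},\qquad S_j\succ0,\quad j=0,1 .$$

Set

$$Q=S_0^{-1/2}\big(S_0^{1/2}\bar H^{-1}S_1\bar H^{-1}S_0^{1/2}\big)^{1/2}S_0^{-1/2}\succ0,\qquad X_{\rm f}=\bar HQ .$$

Then $X_{\rm f}S_0X_{\rm f}^\top=S_1$. Since $\bar H^{-1}X_{\rm f}=Q$ is accretive, Lemma 2 on $[0,T]$ with $X_-=I_r$ gives $X_{\rm f}\in\mathcal X$. Taking $Y_{\rm f}=C_1-X_{\rm f}C_0$ makes $Z_{\rm f}L_0=L_1\operatorname{diag}(X_{\rm f},I_{n-r})$, and (12) follows. ∎

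**Remark 2.** Each step of this construction is continuous in the data. Hence, at each time, the gain (8) depends continuously on the pair $(\Sigma_0,\Sigma_{\rm f})$, as $\Sigma_{\rm f}$ ranges over the covariances reachable from $\Sigma_0$. The block condition is void exactly when $r=n$, so every $\Sigma_{\rm f}\succ0$ is reachable if and only if $H(T,0)\succ0$.

## VIII. Example

We steer (2) to $\Phi_{\rm f}=-I_2$ with a single time-varying input. On $[0,3]$, let

$$A=0,\qquad B(t)=\sqrt2\begin{bmatrix}\cos\pi t\\ \sin\pi t\end{bmatrix}.$$

Take $U=I_2$ and $t_i=i$, so that $W_1=W_2=W_3=I_2$. Equation (10) holds with $R=P$ equal to the rotation through $\pi/3$. The waypoints are $I_2$, $R$, $R^2$, and $R^3=-I_2$.

On $[i-1,i]$, put $\sigma=t-i+1$ and

$$E(\sigma)\triangleq W(t,i-1)=\sigma I_2+\frac1{2\pi}\begin{bmatrix}\sin2\pi\sigma&1-\cos2\pi\sigma\\1-\cos2\pi\sigma&-\sin2\pi\sigma\end{bmatrix}.$$

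Formulas (9) and (8) give

$$\Phi(t,0)=\big[I_2+E(\sigma)(R-I_2)\big]R^{\,i-1},\qquad K(t)=B(t)^\top(R-I_2)\big[I_2+E(\sigma)(R-I_2)\big]^{-1}.$$

Invertibility can be confirmed directly:

$$\det\Phi(t,0)=1-\sigma+\sigma^2-\frac{\sin^2\pi\sigma}{\pi^2}\ge\frac34-\frac1{\pi^2}>0 .$$

## IX. Concluding Remarks

Under a Gramian rank condition on three subintervals, every reachable state transition matrix can be attained with three arcs of the form (9) in the controlled block. The waypoints come from one polar decomposition. The number three is optimal for a hypothesis of this form when $n\ge2$, but we do not claim that Assumption 1 is necessary for an individual system. Without it, Lemma 1 still reduces the problem to the set $\mathcal X$, whose description in general is left open here.

## References

[1] R. W. Brockett, "Optimal control of the Liouville equation," *AMS/IP Studies in Advanced Mathematics*, vol. 39, pp. 23–35, 2007.

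[2] M. Abdelgalil and T. T. Georgiou, "Collective steering in finite time: Controllability on $\mathrm{GL}^+(n,\mathbb R)$," *IEEE Transactions on Automatic Control*, vol. 70, no. 11, pp. 7554–7563, 2025; arXiv:2411.18766.

[3] C. S. Ballantine, "Products of positive definite matrices. III," *Journal of Algebra*, vol. 10, no. 2, pp. 174–182, 1968.

[4] M. Abdelgalil and T. T. Georgiou, "The factorization of matrices into products of positive definite factors," arXiv:2507.12560, 2025.

[5] F. Liu, Y. Zhang, and P. Tsiotras, "Reachability analysis of the state transition and state covariance matrices for an LTV system," arXiv:2604.24691, 2026.

[6] F. Liu and P. Tsiotras, "Reachability and controllability analysis of the state covariance for linear stochastic systems," *Automatica*, vol. 189, art. 113036, 2026.

[7] M. Raginsky, "Some remarks on controllability of the Liouville equation," arXiv:2404.14683, 2024.

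[8] C. S. Ballantine and C. R. Johnson, "Accretive matrix products," *Linear and Multilinear Algebra*, vol. 3, pp. 169–185, 1975.
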